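\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\f}[1]{\mathit{#1}}

\begin{document}

\title{\Large\bf Function-Free TP-Resolution with Cuts Captures $\PNP$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TP-resolution, due to Shen, Yuan, You and Zhou, adds tabling to Prolog while keeping a single stack and the cut operator. It breaks a loop by making a subgoal skip the clause that its closest ancestor variant is using. A subgoal that skips a clause also skips any cut in that clause. We ask what this interaction allows a program to compute.

We obtain three results. (1) Deciding whether TP-resolution answers YES is $\PNP$-complete, both for propositional programs with cuts (all predicates tabled) and in data complexity for function-free programs with cuts. The latter express exactly the Boolean queries in $\PNP$, on databases that list their domain and have at least two elements. (2) For a propositional program of size $n$ in which $\kappa$ recursive clauses contain a cut, the outcome can be computed in time $2^{\kappa}n^{O(1)}$. Under the Exponential Time Hypothesis it cannot be computed in time $2^{o(\kappa)}n^{O(1)}$. (3) If a subgoal may use no clause once its ancestor variant has passed a cut, the propositional problem becomes polynomial. So does the data complexity of programs with no recursive call before the first cut of a clause, but the general data complexity remains $\PNP$-complete.
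\end{abstract}

\section{Introduction}

Tabling gives function-free logic programs two guarantees that Prolog lacks. Evaluation terminates, and for a fixed program it can be done in time polynomial in the size of the database \cite{TS86,CW96}. The cut operator fits badly into this picture, since it may prune a computation on which an incomplete table depends. Systems that suspend subgoals have therefore restricted cuts, or have added special mechanisms for pruning \cite{CW03,SS04}.

{\em TP-resolution} \cite{SYYZ01} takes another approach. No subgoal is suspended. A subgoal that is a variant of one of its ancestors uses the tabled answers and then continues with the clauses {\em after} the one its closest ancestor variant is using. Derivations grow on a stack as in Prolog, and cuts are allowed anywhere. The treatment of cuts is one of the main motivations of the method, and a related mechanism was implemented in \cite{ZSYY01}.

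Earlier work on the cost of linear tabling concerns recomputation. Shen, Yuan and You \cite{SYY02} analyze a related resolution for the well-founded semantics. Zhou, Sato and Shen \cite{ZSS08} evaluate each subgoal only once per round and avoid repeated joins. For cuts, \cite{SYYZ01} gives conditions under which two clauses behave as an if-then-else statement. To our knowledge, no earlier work asks the following question: {\em which queries can be computed by function-free programs with cuts under TP-resolution?}

One might expect the answer to be the polynomial-time queries, because the tables have polynomial size and a cut only removes branches. We prove that the answer is $\PNP$, the class of problems solvable in polynomial time with an NP oracle. For comparison, function-free programs with negation have data complexity P under the well-founded semantics, and NP or coNP under the stable model semantics \cite{DEGV01}. Unless $\mathrm{P}=\mathrm{NP}$, then, no optimization can make TP-resolution polynomial while preserving its answers on all such programs with cuts.

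We also locate the source of this power. Call a body atom {\em recursive} if its predicate is the head predicate or has a path to it in the dependency graph. The {\em guard} of a clause with a cut is the part of its body before the first cut. A clause or a guard is {\em recursive} if it contains a recursive atom. In {\em committed TP-resolution}, a variant introduced here, a subgoal gets no clauses if its closest ancestor variant has already passed a cut. The following table shows the complexity of deciding whether the answer is YES.

\begin{center}
\begin{tabular}{l|c|c}
 & TP & committed TP\\ \hline
propositional, all predicates tabled & $\PNP$-complete & in P\\
data, no cut in a recursive clause & in P & in P\\
data, no recursive guard & $\PNP$-complete & in P\\
data, arbitrary cuts & $\PNP$-complete & $\PNP$-complete
\end{tabular}
\end{center}

\noindent The last three rows refer to fixed function-free programs. There the upper bounds hold for every program of the class, and the lower bounds for some program of the class. All upper bounds produce the whole sequence of answers in its original order, even when the TP-tree is exponentially large.

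\begin{remark}
{\em
The proofs view a chain of ancestors as a walk that leaves each vertex by its exits in a prescribed order. Certifying such walks by flows is an idea of Dohrau et al.\ \cite{DGKMW17}. Fearnley et al.\ \cite{FGMS18} extended it to walks with free choices and proved the resulting reachability problem NP-complete. Lemma \ref{flow} adapts their flow argument. Our encoding of a variable by two parallel paths is standard \cite{EIS76}, and the use of lexicographically largest assignments is due to Krentel \cite{Kr88}.
}
\end{remark}

Section 2 illustrates the main ideas. Section 3 recalls TP-resolution and defines an algorithm that simulates it. Section 4 proves the upper bounds, the lower bounds, and the results on committed TP-resolution.

Terminology not defined here follows \cite{Ld87}. Variant subgoals are identified, the clauses of each predicate are numbered from 1, and top goals contain no cuts. We write $n$ for the size of the input, and work in two settings.
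\begin{itemize}
\item In the {\em propositional setting}, the input is a propositional program with cuts and a top goal. Every predicate is tabled.
\item In the {\em data setting}, a function-free program with cuts and a top goal are fixed. The input is a list of ground facts for predicates that have no clauses in the program. As in \cite{SYYZ01}, a predicate is tabled if and only if it lies on a cycle of the dependency graph.
\end{itemize}

\section{An Illustrative Example}

Consider the top goal $\leftarrow s$ and the following program.
\begin{tabbing}
\hspace{.2in} \= $s \leftarrow\ !,a.$ \`$C_{s_1}$\\
\> $s \leftarrow b.$ \`$C_{s_2}$\\
\> $a \leftarrow s.$ \`$C_{a_1}$\\
\> $b.$ \`$C_{b_1}$
\end{tabbing}
Prolog can never use $C_{s_2}$. TP-resolution applies $C_{s_1}$, passes the cut, applies $C_{a_1}$ and meets $s$ again. The second $s$ skips $C_{s_1}$, together with its cut, and applies $C_{s_2}$. The answer is YES. If $C_{a_1}$ is deleted, the answer is NO. So $s$ acts as a switch: its first occurrence in a chain of ancestors leads to $a$, and its second leads to $b$. With many such switches, a derivation can record choices and test them later.

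One might hope that tabling prevents all sequences of choices from being tried. Take, however, the clauses $p_0\leftarrow p_1$ and $p_m\leftarrow p_0$, with two copies of $p_i\leftarrow p_{i+1}$ for each $1\leq i<m$. Every branch below $p_0$ ends in a loop back to the root. TP-resolution does not record the failure of a clause that takes part in a loop. Hence it selects $p_m$ as many as $2^{m-1}$ times before any table changes.

Together, these two effects give an exhaustive search through truth assignments. On the other hand, the tables can change only polynomially often. Our upper bound uses an NP oracle to skip the long searches between changes.

\section{Simulating TP-Resolution}

\subsection{Tables, Loops and Cuts}

We restate Algorithm 2 of \cite{SYYZ01}, including its Cases 0 and B0 for cuts.

The {\em store} consists of a global bit $\f{NEW}$, initially 0, and a table for each tabled subgoal $A$. The table has a list of answers, initially empty, a {\em status} bit for each clause, initially 1, and a bit $\f{COMP}(A)$, initially 0. We regard every table as present from the start.

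Non-tabled subgoals are resolved as in Prolog. A {\em tabled node} is a node whose selected subgoal is tabled. It has flags $\f{LOOP}$, $\f{ITER}$ and $\f{SUSP}$, all initially 0. When a tabled node $N$ applies a clause, the body is followed by a subgoal $\f{memo\_look}(N)$, and bindings made in the body do not pass beyond this subgoal. The {\em ancestors} of a node are the nodes whose $\f{memo\_look}$ occurs in its goal.\footnote{The ancestor lists of \cite{SYYZ01} are emptied at non-tabled subgoals. This gives the same loops, because a non-tabled predicate lies on no cycle.}

Whenever control arrives at a tabled node $N$ with subgoal $A$, it proceeds as follows.
\begin{enumerate}
\item[(T1)] If the table of $A$ has answers that $N$ has not used, $N$ uses the earliest one.

\item[(T2)] Otherwise, if $\f{COMP}(A)=1$, then $N$ fails.

\item[(T3)] Otherwise $N$ applies its next clause that has status 1 and a head unifiable with $A$. The first time $N$ reaches this step, it begins by checking for an ancestor with subgoal $A$. If there is one, let $N'$ be the closest. Then $N$ is restricted to the clauses after the one $N'$ is using, and a {\em loop} is recorded. Its {\em top} is $N'$, and its {\em lower nodes} are $N$ and the ancestors of $N$ below $N'$. The lower nodes get $\f{LOOP}=1$ and $\f{ITER}=0$. If $N'$ has $\f{LOOP}=0$, it gets $\f{LOOP}=\f{ITER}=1$. All nodes of the loop except $N$ get $\f{SUSP}=1$.

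\item[(T4)] Suppose (T3) finds no clause. If $\f{ITER}=0$, then $N$ fails. If $\f{ITER}=1$ and $\f{NEW}=0$, it sets $\f{COMP}(A)=1$ and fails. If $\f{ITER}=\f{NEW}=1$, it sets $\f{NEW}=0$ and starts a new {\em round} from its first clause.
\end{enumerate}
Three rules govern the rest of a clause application by $N$.
\begin{enumerate}
\item[(M)] When $\f{memo\_look}(N)$ is selected, the answer just proved is appended to the table if it is new. In that case $\f{NEW}$ is set to 1, and so is $\f{COMP}(A)$ if the answer is a variant of $A$. The derivation continues with the earliest answer that $N$ has not used, and fails if there is none.

\item[(B)] When ordinary backtracking returns from the application to $N$, the status of the clause is cleared if $N$ has $\f{SUSP}=0$. Then $\f{SUSP}$ is reset to 0.

\item[(C)] Executing a cut of the clause resets the flag $\f{SUSP}$ of $N$ to 0. Backtracking over the cut jumps to $N$. If $\f{SUSP}=0$ at that time, the status bits of this clause and all later clauses are cleared. If $\f{SUSP}=1$, it is reset to 0 and $N$ tries no further clause in this round.
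\end{enumerate}

\begin{remark}
{\em
We do not use the completeness theorem of \cite{SYYZ01}. With a single global bit $\f{NEW}$ it needs a correction. Add the clauses $q(X,Y)\leftarrow r$ and $r\leftarrow r$ at the end of the program $P_3$ of that paper. The iteration at $r$ then resets $\f{NEW}$, the root starts no second round, and the answer $p(a,c)$ is lost. The natural remedy is a separate bit for each node, showing whether any answer was added during its current round. All proofs below apply to both versions.
}
\end{remark}

A {\em pair} $(A,k)$ consists of a tabled subgoal $A$ and the number $k$ of a clause whose head unifies with $A$. In both settings there are polynomially many subgoals, answers and pairs. We need three further polynomial bounds.
\begin{itemize}
\item The store changes at most $E=n^{O(1)}$ times. Indeed, answers are only added, status bits are only cleared, $\f{COMP}$ bits are only set, and $\f{NEW}$ is raised only with a new answer.
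\item A node has at most $\Delta=n^{O(1)}$ ancestors, because ancestors with the same subgoal use strictly increasing clause numbers.
\item Resolve a clause body or the top goal, using only tabled answers for the tabled subgoals. For any contents of the tables, the resulting tree has at most $\Lambda=n^{O(1)}$ nodes. In the propositional setting it is a path. In the data setting it has bounded depth and polynomial branching.
\end{itemize}

\subsection{Activations and Routes}

\begin{definition}
{\em
The {\em activation} of a tabled node $N$ begins when $N$ first reaches (T3) and ends when $N$ leaves the current derivation. Its {\em context} is the list of pairs being used by the ancestors of $N$, from the root downwards. The activation is {\em silent} if the store does not change during it.
}
\end{definition}

Fix the store at the beginning of an activation. The remaining definitions refer to this store. A pair is {\em available} if its status bit is 1.

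\begin{definition}
{\em
The {\em local run} of an available pair $(A,k)$ unifies $A$ with the head of clause $k$ and searches the body for all solutions as Prolog would, except that tabled subgoals are resolved against tabled answers only. Whenever the run exhausts the answers of a tabled subgoal $B$ with $\f{COMP}(B)=0$, it makes a {\em call} to $B$. A call is {\em late} if no cut of clause $k$ is executed after it. The pair is {\em cutting} if the run executes a cut of clause $k$, and {\em productive} if the run proves an answer that is not in the table of $A$.
}
\end{definition}

Local runs do not depend on any context, and they can be computed in polynomial time.

The {\em frozen run} of an activation is its execution with all changes to the store omitted. In it every $\f{memo\_look}$ fails, a node tries no further clause after a cutting pair, and a node that runs out of clauses fails. Each clause application thus follows its local run, and each call starts a nested frozen run.

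A node has used all tabled answers when its activation begins. Its $\f{memo\_look}$ therefore fails in the real execution too, as long as the store is unchanged. So the real execution agrees with the frozen run up to the first of the following {\em events}:
\begin{enumerate}
\item[(a)] a new answer is proved;
\item[(b)] a clause application ends while its node has $\f{SUSP}=0$;
\item[(c)] a node with $\f{ITER}=1$ runs out of clauses.
\end{enumerate}
Each event changes the store in the real execution. Hence an activation is silent if and only if its frozen run contains no event.

\begin{definition}
\label{route}
{\em
Let $\gamma$ be a context and $A_0$ a subgoal. A {\em route} from $(\gamma,A_0)$ is either empty or a sequence $(A_0,k_0),\ldots,(A_m,k_m)$ of available pairs with two properties.
\begin{enumerate}
\item Each $A_{i+1}$ is called by $(A_i,k_i)$.
\item Let $j$ be the clause number of the last pair with subgoal $A_i$ in the list $\gamma,(A_0,k_0),\ldots,(A_{i-1},k_{i-1})$, or 0 if there is none. Then $k_i>j$, and there is no available cutting pair $(A_i,c)$ with $j<c<k_i$.
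\end{enumerate}
A nonempty route {\em reaches} the subgoals called by its last pair. The empty route reaches $A_0$.
}
\end{definition}

The routes are exactly the chains of nested clause applications in the frozen run of an activation of $A_0$ with context $\gamma$. No pair occurs twice on a route, so frozen runs are finite.

\begin{definition}[Algorithm 3]
{\em
Run TP-resolution. Whenever the activation of a node $N$ with subgoal $A_0$ and context $\gamma$ is about to begin, decide whether it is silent.
\begin{enumerate}
\item If it is not silent, continue step by step.
\item If it is silent, do not execute it. For each subgoal of $\gamma$ that some route from $(\gamma,A_0)$ reaches, mark the closest ancestor of $N$ with that subgoal. If any ancestor is marked, update the flags of the ancestors as for one loop whose top is the highest marked ancestor. Then let $N$ fail.
\end{enumerate}
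}
\end{definition}

\section{Complexity of TP-Resolution}

\subsection{Upper Bounds}

Let $\kappa$ be the number of pairs whose clause is recursive and contains a cut. In the propositional setting this is the number of such clauses.

\begin{theorem}[Simulation]
\label{upper}
In both settings, the sequence of answers returned by TP-resolution and its final store can be computed in polynomial time with an NP oracle. They can also be computed in time $2^{\kappa}n^{O(1)}$ without an oracle, and hence in polynomial time if no recursive clause contains a cut.
\end{theorem}

Events (b) and (c) are the obstacle. They say that {\em some} route leads to a node below which {\em no} route closes a certain kind of loop, and this has the form of a $\Sigma_2^p$ condition. The first two of the next three lemmas remove the inner quantifier.

Let $R(B)$ be the set of subgoals reached by routes from $B$ with the {\em empty} context. In particular, $B\in R(B)$. Let $R^+(A,k)$ be the union of the sets $R(B)$ over the late calls $B$ of $(A,k)$.

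\begin{lemma}
\label{escape}
Consider an activation of $B$ with context $\gamma$, and let $H$ be the set of subgoals in $\gamma$. Its frozen run records a loop whose top is an ancestor of the activated node if and only if $R(B)\cap H\neq\emptyset$.
\end{lemma}

\noindent{\bf Proof.} Such a loop is recorded if and only if some route from $(\gamma,B)$ reaches a member of $H$. A shortest route that does so has no pair with its subgoal in $H$. The same is true of a shortest route that reaches $H$ from $B$ with the empty context. For sequences without such pairs, Definition \ref{route} does not depend on $\gamma$. $\Box$

\begin{lemma}
\label{criterion}
An activation of $A_0$ with context $\gamma$ is not silent if and only if some nonempty route from $(\gamma,A_0)$ satisfies one of the conditions below. Here $(A,k)$ is the last pair of the route, and $H$ is the set of subgoals in $\gamma$ and in the earlier pairs of the route.
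\begin{enumerate}
\item[(i)] $(A,k)$ is productive.
\item[(ii)] $(H\cup\{A\})\cap R^+(A,k)=\emptyset$.
\item[(iii)] $H\cap R(A)=\emptyset$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Let $N$ be a node of the frozen run that applies the last pair of the route. Condition (i) says that this application produces event (a).

The flag $\f{SUSP}$ of $N$ is 0 when the application begins and after each cut of its clause. It is raised exactly by those loops, recorded in nested activations, whose top is $N$ or an ancestor of $N$. By Lemma \ref{escape} applied to the late calls, (ii) says that the application ends with event (b).

By Lemma \ref{escape} applied to $N$, condition (iii) says that $N$ is never a lower node of a loop. If event (c) occurs at a node, that node is never a lower node. It is also the top of a loop, so it has applied a clause. Hence some route satisfies (iii). Conversely, assume (iii). If $N$ is the top of some loop, it gets $\f{ITER}=1$ and keeps it, so (c) occurs. If not, $N$ belongs to no loop, so (b) occurs. $\Box$

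\medskip
A {\em route query} consists of a store, a context $\gamma$, a subgoal $A_0$, a set $X$ of subgoals and a target pair. It asks whether some route from $(\gamma,A_0)$ ends with the target and {\em avoids} $X$, that is, has no pair with its subgoal in $X$.

\begin{lemma}
\label{flow}
Route queries are in NP and can be decided in time $2^{\kappa}n^{O(1)}$.
\end{lemma}

\noindent{\bf Proof.} Routes have polynomial length and can be checked in polynomial time. This gives the first claim.

For the second we may assume $A_0\notin X$. Let $D$ be the set of available pairs $(A,k)$ such that $A\notin X$ and $k$ exceeds the clause number of the last pair for $A$ in $\gamma$, if there is one. Let $K$ be the set of cutting pairs in $D$ whose clause is recursive, so that $|K|\leq\kappa$. Given $F\subseteq K$, call $(A,k)\in D$ {\em admissible} if every cutting pair $(A,c)\in D$ with $c<k$ belongs to $F$. We consider only those $F$ for which the target and all members of $F$ are admissible.

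For each such $F$ build a network. Its vertices are the subgoals outside $X$, the admissible pairs and a sink. There is an arc from $A$ to each admissible pair $(A,k)$, from each such pair to the subgoals outside $X$ that it calls, and from the target to the sink. All capacities are 1. The arcs entering members of $F$ also have lower bound 1. We claim that the required route exists if and only if one of these networks has an integral flow of value 1 from $A_0$ to the sink. This suffices, since each network can be tested in polynomial time \cite{Sch03}.

$(\Longrightarrow)$ Let $F$ consist of the cutting pairs of the route that are followed, somewhere later, by a pair with the same subgoal. Their clauses are recursive, so $F\subseteq K$. The clause numbers used for a subgoal increase along the route and never jump over a cutting pair of $D$. Hence all pairs of the route are admissible. Send one unit of flow along the route. No pair is repeated, so the capacities are respected.

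$(\Longleftarrow)$ Start at $A_0$. At a subgoal $A$, choose the pair $(A,k)$ with least $k$ that carries flow and has not been chosen before. Leave this pair by its unique outgoing arc with flow. By conservation of flow, a choice is possible at the start and after every arrival at a subgoal. No pair is chosen twice, so the walk ends at the sink, and its last pair is the target.

It remains to check property 2 of Definition \ref{route}. The clause numbers chosen at $A$ increase and exceed those in $\gamma$. Suppose the walk jumped over a cutting pair $(A,c)\in D$ when it chose $(A,k)$. Since $(A,k)$ is admissible, $(A,c)$ lies in $F$ and carries flow. It would then have been chosen before $(A,k)$, a contradiction. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{upper}.} We use Algorithm 3.

(Correctness) A silent activation coincides with its frozen run. It returns no answer, executes no cut of an enclosing clause, and ends with the failure of its node. Its only lasting effect comes from the loops whose tops are ancestors of that node. These tops are exactly the ancestors marked by Algorithm 3. In whatever order the loops are recorded, the ancestors below the highest top end with $\f{LOOP}=\f{SUSP}=1$ and $\f{ITER}=0$, and the highest top is updated as by a single loop. So Algorithm 3 returns the same answers in the same order as TP-resolution, and ends with the same store.

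(Cost of one test) Route queries with $X=\emptyset$ determine all sets $R(B)$, the marked ancestors, and whether some route satisfies (i) of Lemma \ref{criterion}. For (ii), take each available pair $(A,k)$ and put $X=R^+(A,k)$. Check that $\gamma$ avoids $X$, and ask for a route to $(A,k)$ that avoids $X$.

For (iii), take each $A$ that has an available pair and put $X=R(A)$. Check that $\gamma$ avoids $X$, and that either $A=A_0$ or some route avoiding $X$ ends with a pair that calls $A$. Since $A\in X$, the subgoal $A$ has no earlier occurrence, so its first available pair extends the route. In all, one test takes polynomially many route queries.

(Number of steps) Consider an activation of a node $N$ that is not silent. Until the first change of the store during this activation, $\f{memo\_look}(N)$ has never succeeded. At that change $N$ is therefore the current node or one of its ancestors. So at most $E(\Delta+1)$ activations are not silent. Each has at most $E+1$ rounds, and hence Algorithm 3 makes polynomially many clause applications at tabled nodes.

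Assign each node created by Algorithm 3 to the application that introduced the left-most $\f{memo\_look}$ of its goal, or to the top goal if there is no $\f{memo\_look}$. A tabled node uses each answer at most once, whether through (T1) or through (M). The nodes assigned to one application thus correspond to distinct nodes of the tree obtained by resolving its body against the final tables, without pruning. There are at most $\Lambda$ of them, and the same holds for the top goal. So Algorithm 3 creates polynomially many nodes, each with a goal of polynomial size. Lemma \ref{flow} now gives both bounds. $\Box$

\subsection{Lower Bounds and Expressive Power}

The following program suffices for hardness. It has no recursive guard.
\begin{tabbing}
\hspace{.2in} $U$: \= $q \leftarrow p(r),!,p(y).$ \`$C_{q_1}$\\
\> $p(g).$ \`$C_{p_1}$\\
\> $p(V) \leftarrow\ !,e_1(V,W),p(W).$ \`$C_{p_2}$\\
\> $p(V) \leftarrow e_2(V,W),p(W).$ \`$C_{p_3}$
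\end{tabbing}

\begin{theorem}[Hardness]
\label{lower}
Deciding whether TP-resolution answers YES is $\PNP$-complete in the propositional setting. It is also $\PNP$-complete in the data setting for the program $U$ and the top goal $\leftarrow q$. Under the Exponential Time Hypothesis, the propositional problem cannot be solved in time $2^{o(\kappa)}n^{O(1)}$.
\end{theorem}

We reduce from the following problem. The input is a CNF formula $\varphi=D_1\wedge\cdots\wedge D_m$ over variables $x_1,\ldots,x_l$, with one variable $z$ singled out. The question is whether $\varphi$ is satisfiable and $z$ is true in its lexicographically largest satisfying assignment. This problem is $\PNP$-complete \cite{Kr88}. (To pass from arbitrary formulas to CNF, put the auxiliary variables last.) By adding the clauses $x_i\vee\neg x_i$, we may assume that every literal occurs in $\varphi$.

We build a graph $G_\varphi$ with two kinds of arcs, {\em 1-arcs} and {\em 2-arcs}. Its vertices are $r$, $g$, $w$, $y$, $v_1,\ldots,v_l$, $c_1,\ldots,c_m$, and a vertex $s_{\lambda,j}$ for each literal $\lambda$ of each $D_j$. We write $v_{l+1}=c_1$ and $c_{m+1}=g$.
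\begin{enumerate}
\item There is a 1-arc $r\to v_1$. For each literal $\lambda$ of $x_i$, a path of 1-arcs, the {\em chain} of $\lambda$, leads from $v_i$ through all the vertices $s_{\lambda,j}$, in order of $j$, to $v_{i+1}$. The first arc of the chain of $x_i$ is listed before that of $\neg x_i$.
\item The first arc $v_i\to u$ of the chain of the positive literal $z$ is redirected to $w$. We add 1-arcs $w\to y$ and $y\to w$, and a 2-arc $w\to u$.
\item For each literal $\lambda$ of $D_j$ there are a 1-arc $c_j\to s_{\lambda,j}$ and a 2-arc $s_{\lambda,j}\to c_{j+1}$.
\item There are {\em return arcs} to $r$: a 1-arc from every vertex except $w$ and $y$, and a 2-arc from every vertex except $y$.
\end{enumerate}
A {\em tour} is a walk from $r$ in which the $i$-th departure from any vertex uses an $i$-arc. No vertex is left three times. A tour that has returned to $r$ can visit no other vertex.

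\begin{lemma}
\label{tours}
Every tour that has not returned to $r$ can be extended to one that has. Every tour to $g$ begins by following the chains of the true literals of a satisfying assignment of $\varphi$, and every satisfying assignment arises in this way. Such a tour visits $w$ and $y$ if $z$ is true, and neither of them otherwise.
\end{lemma}

\noindent{\bf Proof.} Consider a tour without return arcs. It follows one chain for each variable until it comes to $c_1$. The chain of $z$, if chosen, begins with the forced steps $w,y,w$. From $c_j$ the tour goes to some $s_{\lambda,j}$. If the chain of $\lambda$ was chosen, this is a second visit, and the tour continues to $c_{j+1}$. Otherwise it is a first visit, and the tour must follow the rest of that chain to some $v_{i+1}$. This vertex has already been left once, and its only 2-arc is a return arc. The claims about tours to $g$ follow.

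In the tours just described, no vertex is visited three times and $y$ is visited at most once. So a return arc can always be taken, either at once or after the forced steps $w,y,w$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}.} Membership follows from Theorem \ref{upper}. For hardness, list the $i$-arcs of $G_\varphi$ as facts for $e_i$ and run $U$.

(Search) Consider the frozen run of the first node $N_r$ for $p(r)$, under the initial store. For each vertex $V$, the pair $(p(V),2)$ is cutting, and its calls follow the 1-arcs from $V$. The calls of $(p(V),3)$ follow the 2-arcs. All these calls are late. The only productive pair is $(p(g),1)$. Apart from this pair, a route uses $C_{p_2}$ at the first occurrence of a subgoal, $C_{p_3}$ at the second, and no clause at the third. So the frozen run enumerates the tours in depth-first order.

By Lemma \ref{tours}, $p(r)$ is activated again below every application of $C_{p_2}$ or $C_{p_3}$. This records a loop that contains the applying node, so none of these applications produces event (b). Every activated node other than $N_r$ either has an ancestor variant, or applies $C_{p_2}$ and is a lower node of a loop with top $N_r$. So event (c) can occur only at $N_r$, at the very end.

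If $\varphi$ is unsatisfiable, $N_r$ therefore fails, and so does $q$. Otherwise the first change of the store adds the answer $p(g)$, at the end of the first tour to $g$. By the order of the arcs, this tour represents the lexicographically largest satisfying assignment.

(Return) The goal now begins with the $\f{memo\_look}$ subgoals of the nodes along the tour. None of these nodes has used an answer, so all the $\f{memo\_look}$ subgoals succeed. When the cut of $C_{q_1}$ is reached, $p(V)$ has an answer exactly for the vertices $V$ on the tour.

(Test) If $z$ is true, $p(y)$ has an answer and $q$ succeeds. If $z$ is false, neither $p(y)$ nor $p(w)$ has an answer. Then $p(y)$ calls $p(w)$, which calls $p(y)$ again, and $y$ has no 2-arc. A node for $p(w)$ never has an ancestor variant here, so the cut of $C_{p_2}$ keeps it from using $C_{p_3}$. This remains true in later rounds, because by rule (C) the status of $C_{p_2}$ can be cleared only together with that of $C_{p_3}$. Hence $p(y)$ fails, and the cut of $C_{q_1}$ makes $q$ fail.

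(Propositional programs) Take the clauses $q\leftarrow p_r,!,p_y$ and $p_g$. Then add, for each vertex $V$, the clauses
\[
p_V\leftarrow\ !,a_V.\qquad\qquad p_V\leftarrow b_V.
\]
Finally add $a_V\leftarrow p_W$ for each 1-arc $V\to W$, and $b_V\leftarrow p_W$ for each 2-arc $V\to W$, in the order of the arcs. Each $a_V$ and each $b_V$ occurs at most once on a route, so all its clauses can be used. The routes are thus the same as before, with these atoms inserted. The inserted nodes lie in the same loops back to $p_r$, and the three steps above apply without further change.

The search step also shows that the top goal $\leftarrow p_r$ succeeds if and only if $\varphi$ is satisfiable. For a 3-CNF formula we have $\kappa=O(l+m)$. Under the Exponential Time Hypothesis, 3-SAT has no $2^{o(l+m)}$-time algorithm \cite{IPZ01}. This proves the last claim. $\Box$

\medskip
A program can carry out this reduction itself. By a {\em database} we mean a finite relational structure with at least two elements. It is presented as a list of facts, in any order, that includes a fact $\f{dom}(a)$ for each element $a$. A {\em Boolean query} is an isomorphism-closed class of databases over a fixed vocabulary. A program {\em expresses} the query if, for every presentation of every database, TP-resolution answers YES to $\leftarrow q$ exactly when the database is in the class.

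\begin{theorem}[Expressive Power]
\label{capture}
A Boolean query is expressed by a function-free program with cuts under TP-resolution if and only if it is in $\PNP$.
\end{theorem}

\noindent{\bf Proof.} $(\Longrightarrow)$ This follows from Theorem \ref{upper}.

$(\Longleftarrow)$ Non-tabled predicates that call no tabled predicates are run exactly as in Prolog. With the facts $\f{eq}(X,X)$, $\f{among}(X,X,Y)$ and $\f{among}(Y,X,Y)$, the clause
\[
\f{le}(X,Y)\leftarrow \f{dom}(Z),\f{among}(Z,X,Y),!,\f{eq}(Z,X)
\]
tests the linear order in which the elements are first listed. Every first-order formula over the database and this order can then be tested on ground arguments by non-recursive clauses. Existential quantifiers are handled by $\f{dom}$, and negation by cut and failure.

Let a clocked polynomial-time machine $M$ with an NP oracle decide the query. For a suitable constant $d$, we may assume that $M$ asks exactly $h^d-1$ questions on a database with $h$ elements, whatever replies it gets. Read a $d$-ary relation $B$ as a string of $h^d$ bits, and run $M$ with the first $h^d-1$ bits as the replies. Call $B$ {\em consistent} if all positive replies are correct and the last bit is the output of $M$.

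The string given by the true replies is consistent. A lexicographically larger string first differs from it either by a wrong positive reply or by a wrong output. So it is the largest consistent string, and its last bit answers the query. This is Krentel's argument \cite{Kr88}.

Consistency is an NP property of the ordered database together with $B$. On finite structures with a successor relation and first and last elements, every NP property is defined by a sentence $\exists\vec S\,\forall\vec x\,\psi$ with $\psi$ quantifier-free \cite{Fa74,Le89}. Write $\psi$ in CNF, instantiate $\vec x$ in all ways, and evaluate the literals that mention neither $B$ nor $\vec S$. The result is a CNF formula $\varphi$ whose variables are the ground atoms of $B$ and $\vec S$. Add the clauses $x\vee\neg x$ as before. Put the atoms of $B$ first, in lexicographic order, and let $z$ be the last of them. Then $\varphi$ is satisfiable, and the query holds if and only if $z$ is true in its largest satisfying assignment.

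The variables and clauses of $\varphi$ are indexed by tuples of elements of bounded length, each with one of finitely many tags. Their orders and the occurrence of literals in clauses are first-order definable. Hence so are the vertices and arcs of $G_\varphi$. Represent the vertices by tagged tuples of a common length, padded with a program constant, and let $p$ in $U$ take such a tuple as its arguments.

Define $e_1$ and $e_2$ by non-recursive clauses that generate a vertex $W$ and then test for an arc from $V$ to $W$. Put first the clause for the arcs that begin the chains of positive literals. An arc may be produced several times, but this only repeats parts of the search and does not affect the assignment found first. The proof of Theorem \ref{lower} now shows that the program expresses the query. $\Box$

\subsection{Committing to Cuts}

In $U$, a subgoal uses a clause that its ancestor variant has already cut away. It is natural to forbid this.

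\begin{definition}
{\em
A tabled node is {\em committed} from the moment a cut of its current clause is executed until that clause application ends. {\em Committed TP-resolution} differs from TP-resolution only in (T3). If the closest ancestor variant of $N$ is committed, the loop is recorded as usual, but $N$ may use no clause.
}
\end{definition}

\begin{theorem}[Commitment]
\label{commit}
The answers of committed TP-resolution, in order, can be computed in polynomial time in the propositional setting, and in the data setting for programs without recursive guards. For arbitrary programs in the data setting they can be computed in polynomial time with an NP oracle. For some such program the decision problem is $\PNP$-complete, and Theorem \ref{capture} also holds for committed TP-resolution.
\end{theorem}

\noindent{\bf Proof.} (Upper bounds) Call a call of $(A,k)$ {\em committed} if it is made after a cut of clause $k$ has been executed. Contexts and routes now also record whether each pair is left by a committed call. After such a pair, no pair with the same subgoal may occur on the route. The clauses permitted to a subgoal still depend only on the earlier occurrences of that subgoal. Hence Lemmas \ref{escape} and \ref{criterion}, the membership of route queries in NP, and the analysis of Algorithm 3 hold with the same proofs.

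We make three changes to the networks of Lemma \ref{flow}.
\begin{enumerate}
\item If the last pair for $A$ in $\gamma$ is committed, remove all pairs for $A$ from $D$.
\item Let $K$ contain only those cutting pairs $(A,k)\in D$ that have an uncommitted call whose predicate is that of $A$ or has a path to it.
\item From a member of $F$, keep arcs to subgoals only for uncommitted calls.
\end{enumerate}
A route still gives a flow, because a pair that is followed by another pair with the same subgoal must be left by an uncommitted call. A flow still gives a route. Indeed, take an uncommitted call for each arc that has one. If the walk then leaves $(A,c)$ by a committed call, $(A,c)$ is a cutting pair outside $F$. No later pair for $A$ is admissible, so the walk uses none.

The running time is therefore $2^{|K|}n^{O(1)}$ per query. If no guard is recursive, then $K=\emptyset$, since the uncommitted calls of a cutting pair come from its guard. In the propositional setting, every guard atom of a cutting pair has a tabled answer. The local run goes straight to the cut without making a call, so again $K=\emptyset$.

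(Lower bound) Let $t$ be a new constant, and replace $U$ by the following program.
\begin{tabbing}
\hspace{.2in} $U'$: \= $q \leftarrow p(t),p(r),!,p(y).$\\
\> $p(t).$\\
\> $p(g).$\\
\> $p(V) \leftarrow e_1(V,W,Z),p(W),!,p(Z).$ \`$C$\\
\> $p(V) \leftarrow e_2(V,W),p(W).$ \`$C'$
\end{tabbing}
For each vertex $V$ of $G_\varphi$, list a fact $e_1(V,W,W)$ for each 1-arc $V\to W$, followed by the fact $e_1(V,t,V)$. The facts for $e_2$ are as before.

When $p(r)$ is first activated, $p(t)$ is the only subgoal with an answer. The local run of $C$ for $p(V)$ makes uncommitted calls along the 1-arcs from $V$. It then uses $p(t)$, executes the cut, and makes a committed late call to $p(V)$. So the pair is cutting. Its last call gets no clause, but records a loop that prevents event (b).

The frozen run thus enumerates the same tours as for $U$. The earlier argument excludes event (b) for $C'$, and event (c) at all nodes except $N_r$. If $\varphi$ is unsatisfiable, $N_r$ fails after at most one more identical round, and $q$ fails. Otherwise $p(g)$ is added at the end of the first tour to $g$. On the way back, each application of $C$ executes its cut and finds the answer for $p(Z)=p(W)$ in the table. So the vertices that receive answers are again those on the tour.

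If $z$ is true, $p(y)$ succeeds. If $z$ is false, a node for $p(w)$ in the final test either has a committed ancestor variant, or has no ancestor variant and executes the cut of $C$. As before, the status of $C$ can be cleared only together with that of $C'$. So $p(w)$ never uses $C'$, and $p(y)$ fails. This proves hardness.

Finally, the new predicate $e_1$ is definable by non-recursive clauses just as the old one was. Hence $U'$ can replace $U$ in the proof of Theorem \ref{capture}. $\Box$

\section{Conclusions and Further Work}

We have determined what function-free programs with cuts compute under TP-resolution. The results have three consequences for the design of linear tabling systems.
\begin{enumerate}
\item If no recursive clause contains a cut, the exponential size of TP-trees is avoidable. For a fixed function-free program, the same answers can be produced in the same order in polynomial time.
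\item One cut in a recursive clause of a fixed program can raise the data complexity to $\PNP$. A polynomial-time engine must therefore depart from the TP semantics of cuts, unless $\mathrm{P}=\mathrm{NP}$.
\item Making descendants respect an executed cut restores polynomial data complexity when no guard is recursive. It does not suffice in general, because a subgoal inside a guard can skip a cut that its ancestor has yet to execute.
\end{enumerate}

Two questions remain open.
\begin{enumerate}
\item We have not determined the combined complexity, where a function-free program is part of the input. The bound $\Lambda$ is then no longer polynomial.
\item Algorithm 3 was designed for the upper bounds, and its polynomial overhead is large. We do not know whether silent activations can be detected incrementally, at a cost acceptable in a Prolog abstract machine.
\end{enumerate}

\end{document}
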